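\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\MD}{MD}

\begin{document}
\title{Operator valued random matrices and the circular law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting Brown measure of non-selfadjoint matrices whose rows lie in different tensor factors of a tracial von Neumann algebra. We assume that the linear combinations in each row have uniformly controlled logarithmic potentials, which obey a central limit theorem with a rotation invariant limit. The resulting law is explicit, and it is uniform on a disc only when that limit is Gaussian. In particular, the circular law fails for certain matrices with semicircular entries or Gaussian blocks, although their $*$-moments converge to those of a circular element. In contrast, we prove the circular law for mixed $q$-Gaussian entries whose parameters stay bounded away from $\pm1$.
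\end{abstract}
\maketitle

\section{Introduction}

Two limit theorems govern large matrices with independent centered entries of variance $1/n$. In the selfadjoint case the eigenvalues follow Wigner's semicircular law. Without the symmetry constraint, and for identically distributed entries, they become uniform on the unit disc. This is the circular law, proved in full generality by Tao and Vu \cite{TV}.

The first theorem does not need the entries to commute. Following Voiculescu's work on asymptotic freeness \cite{Vo}, it was extended to bosonic and fermionic entries \cite{Sh1} and to free entries \cite{Ry}. Liu \cite{Liu} showed that conditional independence is enough. For a scalar valued trace this only means that $\tau(xy)=\tau(x)\tau(y)$ when $x$ and $y$ are generated by disjoint sets of entries. Thus classical, free and mixed $q$-Gaussian entries all give the same limit. Rates of convergence for free and exchangeable entries are in \cite{BC}. On the other hand, strong convergence fails for fermionic entries \cite{Sh2}.

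We ask whether the second theorem is equally insensitive to commutation relations. The eigenvalue distribution is now replaced by the Brown measure \cite{Br}, which does not depend continuously on the $*$-moments \cite{Sn}. For smooth randomness, the $*$-moments have nevertheless predicted the correct answer in many models. These include a fixed number of correlated blocks \cite{NO}, polynomials in Ginibre and GUE matrices \cite{Han,CKMYZ}, and independent scalar entries with a general variance profile \cite{HaS}.

We show that the prediction can be wrong for conditionally independent entries, and we find the correct law when different rows commute. Below, $\Delta$ is the Fuglede--Kadison determinant, $\A^\Delta$ is the algebra of log-integrable operators affiliated with $\A$, and $U_\nu(w)=\int\log|z-w|\,d\nu(z)$. For a unit vector $\lambda\in\C^n$ we put
\[
\chi(\lambda)=\sum_j|\lambda_j|^4+\Big|\sum_j\lambda_j^2\Big|^2 .
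\]

\begin{theorem}\label{main}
Let $\nu$ be a rotation invariant probability measure on $\C$ with $\int|\log|w||\,d\nu<\infty$. Put
\[
L(t)=\int e^{-t|w|^2}d\nu(w),\qquad \sigma^2=\int|w|^2d\nu(w)\in(0,\infty].
\]
For each $n\geq2$, let $\A_1,\dots,\A_n$ be tracial von Neumann algebras and $(a_{ij})_{i,j\le n}$ be operators, all allowed to depend on $n$, such that
\begin{itemize}
\item[R1)] $a_{ij}\in\A_i^\Delta$, acting on the $i$-th factor of $\A_1\bar\otimes\cdots\bar\otimes\A_n$;
\item[R2)] for all $i$, all unit vectors $\lambda\in\C^n$ and all $w\in\C$,
\[
\Big|\log\Delta\Big(\sum_j\lambda_ja_{ij}-w\Big)-U_\nu(w)\Big|\le\varepsilon(\chi(\lambda)),
\]
where $\varepsilon:[0,2]\to[0,\infty)$ is nondecreasing, does not depend on $n$, and tends to $0$ at $0$.
\end{itemize}
Then the Brown measure of $X_n=n^{-1/2}(a_{ij})$ converges weakly to the rotation invariant probability measure $\nu^\circ$ determined by
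\begin{equation}\label{law}
\nu^\circ\Big\{z:\ |z|^2\le\frac{1-L(t)}{t}\Big\}=L(t),\qquad t>0.
\end{equation}
The support of $\nu^\circ$ is $\{|z|\le\sigma\}$, and $\nu^\circ$ is uniform on a disc if and only if $\nu$ is Gaussian.

Moreover, if $\varepsilon=0$, then for every $n$ the Brown measure of $X_n$ is rotation invariant, and under it $n|z|^2$ has the law of
\begin{equation}\label{Rn}
R_n=\sum_{i=1}^n\min\Big(\xi_i,\ \xi_1\frac{\eta_i}{\eta_1}\Big).
\end{equation}
Here the $\xi_i$ have the law of $|w|^2$ under $\nu$, the $\eta_i$ are standard exponential, and all are independent.
\end{theorem}

Condition R1) says that the rows are classically independent. It imposes no relations inside a row. Condition R2) is a central limit theorem for the Brown measure of one row, since $\chi(\lambda)$ is small when the weights $\lambda_j$ are small and have no preferred direction in the plane. It is also a regularity assumption, and it excludes entries whose Brown measure has an atom. For complex Gaussian entries, \eqref{Rn} recovers the mean radial distribution given by Kostlan's theorem \cite{Ko}.

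Suppose that each row is a free standard semicircular family. The entries are then mixed $q$-Gaussian variables, with $q=0$ inside a row and $q=1$ between rows, and $X_n$ converges in $*$-moments to a circular element. But Theorem \ref{main} applies with $L(t)=(1-e^{-t})/t$. The Brown measure therefore converges to a nonuniform law on the disc of radius $1/\sqrt2$.

The same effect occurs for ordinary random matrices. Let the $a_{ij}$ be independent $2\times2$ complex Ginibre matrices with entry variance $1/2$, with $a_{ij}$ acting on the $i$-th factor of $(\C^2)^{\otimes n}$. Then the eigenvalue distribution of $X_n$ converges almost surely to the density
\begin{equation}\label{qubit}
\frac1\pi\Big(2-\frac1{\sqrt{1+4|z|^2}}\Big),\qquad |z|\le\frac{\sqrt3}2 .
\end{equation}
In the other direction, we prove the circular law for all mixed $q$-Gaussian entries whose parameters lie in a fixed compact subset of $(-1,1)$. The semicircular example shows that this restriction cannot be dropped. We do not determine the limit for arbitrary conditionally independent entries.

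The main step is Theorem \ref{energy}, which expresses the determinant of a matrix with commuting rows as a mixed Monge--Amp\`ere energy. Its algebraic part adapts Atkinson's multiparameter spectral theory \cite{At}. Its analytic part is modeled on Schultz's joint Brown measure of bounded commuting operators \cite{Sc}. The formula is an operator version of the relation between resultants and such energies in Arakelov geometry \cite{BGS}. Our use of a few Gaussian rows to delocalize a normal vector follows an idea from \cite{NV}.

Section 2 collects the tools that we cite. Section 3 proves the determinant formula, and Section 4 proves Theorem \ref{main}. Section 5 verifies R2) in the examples and treats block matrices. Section 6 deals with mixed $q$-Gaussian entries.

\section{Preliminaries}

\subsection{Determinants and Brown measures}
Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let $\A^\Delta$ be the $*$-algebra of affiliated operators $T$ with $\tau(\log_+|T|)<\infty$, and put $\Delta(T)=\exp\tau(\log|T|)$. The Brown measure $\mu_T$ is the probability measure with $U_{\mu_T}(w)=\log\Delta(T-w)$ for all $w$. Corners and matrix algebras carry their normalized traces. We write
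\[
h(T)=\int\log_+|z|\,d\mu_T(z),\qquad \rad(T)=\sup\{|z|:z\in\operatorname{supp}\mu_T\},
\]
and $\ld(X)=k\log\Delta(X)$ for $X\in M_k(\A^\Delta)$. We use the following facts.
\begin{itemize}
\item[F1)] $\Delta$ is multiplicative, and $\Delta(T)>0$ if and only if $T$ is invertible in $\A^\Delta$. Brown measures are pushed forward under affine maps, powers and inversion. Also $h(T)\le\tau(\log_+|T|)$. See \cite[Section 2]{HS1}.
\item[F2)] Let $p$ be an invariant projection, that is, $Tp=pTp$. Then $\log\Delta(T)$ and $\mu_T$ are the averages, with weights $\tau(p)$ and $\tau(1-p)$, of the same objects for $pTp$ and $(1-p)T(1-p)$. See \cite[Section 2]{HS1}.
\item[F3)] For $C_j\in\A^\Delta$, the function $t\mapsto\log\Delta(C_0+\sum_{j\ge1} t_jC_j)$ is plurisubharmonic or identically $-\infty$, and is at most $C+\log(1+\|t\|)$. This reduces to the bounded case \cite[Lemma 2.8]{HS1} on multiplying on the right by $(1+\sum_{j\ge0} C_j^*C_j)^{-1/2}$.
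\item[F4)] $\tau(\log_+|ST|)\le\tau(\log_+|S|)+\tau(\log_+|T|)$. See \cite[Theorem 4.2]{FK}.
\item[F5)] Let $\A$ be a II$_1$ factor, $T\in\A^\Delta$, and $B$ a closed disc. There is an invariant projection $p$ such that the Brown measure of $pTp$ is carried by $B$, and that of $(1-p)T(1-p)$ by $\C\setminus B$. See \cite{HS2} and, for unbounded operators, \cite{DSZ}.
\end{itemize}
Every tracial von Neumann algebra embeds in a II$_1$ factor, and we make this enlargement whenever F5) is needed.

\subsection{Potentials and energy}
Let $\mathcal P$ be the set of plurisubharmonic functions $\varphi$ on $\C^n$ which are bounded on the unit sphere and satisfy $\varphi(t\lambda)=\varphi(\lambda)+\log|t|$. An example is $\varphi_0(\lambda)=\log\|\lambda\|$. In integrals over the projective space $\PP^{n-1}$, points are represented by unit vectors.

With $dd^c=\frac i\pi\partial\bar\partial$, each $\varphi\in\mathcal P$ defines a closed positive current $dd^c\varphi$ on $\PP^{n-1}$, and $\omega=dd^c\varphi_0$ is the Fubini--Study form. By the theory of Bedford and Taylor \cite{BT,GZ}, wedge products of these currents are well defined, symmetric, closed and positive. A product of $n-1$ of them is a probability measure. If $T$ is a product of $n-2$ of them and $u,v$ are differences of elements of $\mathcal P$, then
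\begin{equation}\label{parts}
\int u\,dd^cv\wedge T=\int v\,dd^cu\wedge T .
\end{equation}

\begin{definition}
The energy of $\varphi_1,\dots,\varphi_n\in\mathcal P$ is
\[
\En(\varphi_1,\dots,\varphi_n)=\sum_{k=1}^n\int(\varphi_k-\varphi_0)\,dd^c\varphi_1\wedge\dots\wedge dd^c\varphi_{k-1}\wedge\omega^{n-k}.
\]
\end{definition}

By \eqref{parts}, $\En$ is symmetric. Hence, for every $k$,
\begin{equation}\label{diff}
\En(\dots,\varphi_k,\dots)-\En(\dots,\varphi_k',\dots)=\int(\varphi_k-\varphi_k')\bigwedge_{i\ne k}dd^c\varphi_i .
\end{equation}
For $k\times k$ matrices, the mixed discriminant $\MD(H_1,\dots,H_k)$ is the coefficient of $y_1\cdots y_k$ in $\det(\sum y_iH_i)$.

\begin{definition}
A \emph{row} is an element $x\in(\A^\Delta)^n$, for some $\A$. Its \emph{potential} is $\varphi_x(\lambda)=\log\Delta(\sum_j\lambda_jx_j)$. It is \emph{regular} if $\varphi_x\in\mathcal P$. Given $n$ rows, $\ld(x^1,\dots,x^n)$ is the value of $\ld$ on the matrix which they form when each is placed in its own tensor factor.
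\end{definition}

A nondegenerate circularly symmetric complex Gaussian vector $b$ is a regular row over a commutative algebra. Its potential is $\frac12\log\E|\sum_j\lambda_jb_j|^2$ plus a universal constant. We call it a \emph{Gaussian row}, and write $g$ for the standard one.

\section{Some results on determinants}

We first study commuting operators. The limit in the next lemma is known for bounded operators from \cite{HS2}. We give a direct proof in the form we need.

\begin{lemma}\label{gelfand}
For $T\in\A^\Delta$ we have $h(T)=\lim_k\frac1k\tau(\log_+|T^k|)$.
\end{lemma}

\begin{proof}
By F1), $kh(T)=h(T^k)\le\tau(\log_+|T^k|)$. For the other inequality, let $C$ be the circulant matrix of size $k+1$ with first row $(-T,1,0,\dots,0)$. Let $B$ consist of its first $k$ rows. Then $B=J\,[-v\ \ I_k]$, where $J$ is unipotent triangular and $v=(T,\dots,T^k)^t$. Hence
\[
\ld(BB^*)=\tau(\log(1+v^*v))\ge2\tau(\log_+|T^k|).
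\]
The Schur complement of the corner $BB^*+\delta$ in $CC^*+\delta$ is at least $\delta$. Diagonalizing the circulant, we get
\[
\ld(BB^*)\le\sum_{\zeta^{k+1}=1}\tau\big(\log(|T-\zeta|^2+\delta)\big)-\log\delta .
\]
The summand is continuous in $\zeta$. Divide by $2k$, let $k\to\infty$, and then let $\delta\downarrow0$. The right side tends to the mean of $\log\Delta(T-\zeta)$ over the unit circle, which is $h(T)$.
\end{proof}

\begin{lemma}\label{commute}
Let $S,T\in\A^\Delta$ commute, and let $\delta>0$.
\begin{itemize}
\item[(a)] If $\rad(T)\le\delta$, then $h(ST)\le h(\delta S)$. In particular, $\rad(ST)\le\delta\rad(S)$.
\item[(b)] If $\rad(T)\le\delta$ and $\mu_S$ is carried by $\{|z|\ge a\}$ with $a>\delta$, then $\mu_{S+T}$ is carried by $\{|z|\ge a-\delta\}$.
\item[(c)] A projection $p$ given by F5) for $T$ and a disc of positive radius is invariant for $S$.
\end{itemize}
\end{lemma}

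\begin{proof}
Part (a) follows from $(ST)^k=(\delta S)^k(T/\delta)^k$, F4) and Lemma \ref{gelfand}. For (b), part (a) gives $\rad(S^{-1}T)\le\delta/a$. Applying it again to $(S+T)^{-1}=S^{-1}(1+S^{-1}T)^{-1}$ gives $\rad((S+T)^{-1})\le(a-\delta)^{-1}$.

For (c), we may take the disc to be $\{|z|\le r\}$. Let $r'>r$. Applying F5) in the corner $1-p$, we obtain an invariant projection $p'\ge p$ for the disc of radius $r'$. Put $T_1=pTp$, $T_2=(1-p')T(1-p')$ and $W=(1-p')Sp$. Then $T_2W=WT_1$, so
\[
(r'/r)^kW=(r'T_2^{-1})^k\,W\,(T_1/r)^k .
\]
By Lemma \ref{gelfand} and F4), $\tau(\log_+|\cdot|)$ of the right side is $o(k)$. This forces $W=0$. Thus the range of $(1-p)Sp$ lies under $p'-p$, whose trace $\mu_T\{r<|z|\le r'\}$ tends to $0$ as $r'\downarrow r$.
\end{proof}

Let $\zeta$ be a rotation invariant complex random variable with $\Pr(|\zeta|>s)=(1+s)^{-1}$. Then $\E\log_+|\zeta z|=\log(1+|z|)$.

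\begin{lemma}\label{upper}
Let $C_0,C_1,N\in\A^\Delta$. If $N$ commutes with $C_0$ and $C_1$, and $\rad(N)\le\delta$, then
\[
\log\Delta(C_0+C_1N)\le\E\log\Delta(C_0+\delta\zeta C_1).
\]
\end{lemma}

\begin{proof}
Suppose that $\Delta(C_0)>0$, and put $Z=C_0^{-1}C_1$. By Lemma \ref{commute}(a),
\begin{align*}
\log\Delta(1+ZN)&\le\int\log(1+|z|)\,d\mu_{ZN}=\E\,h(\zeta ZN)\\
&\le\E\,h(\delta\zeta Z)=\E\log\Delta(1+\delta\zeta Z).
\end{align*}
In general, this proves the inequality with $C_0+w$ in place of $C_0$ for almost every $w\in\C$. Both sides are subharmonic in $w$, so it holds at $w=0$.
\end{proof}

\begin{proposition}\label{joint}
Let $\Lambda_1,\dots,\Lambda_n\in\A^\Delta$ commute, with $\Lambda_n=1$. There is a probability measure $\mu$ on $\C^{n-1}\times\{1\}$, with $\int\log\|\lambda\|\,d\mu<\infty$, such that for every row $x$ over any tracial von Neumann algebra,
\begin{equation}\label{jointeq}
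\log\Delta\Big(\sum_j\Lambda_j\otimes x_j\Big)=\int\varphi_x\,d\mu .
\end{equation}
\end{proposition}

\begin{proof}
Fix $0<\delta<1/n$. Choose finitely many closed discs of radius $\delta$ whose union carries mass at least $1-\delta$ of each $\mu_{\Lambda_j}$. Apply F5) to $\Lambda_1$ and these discs successively, then to $\Lambda_2$ in each resulting corner, and so on up to $\Lambda_{n-1}$. By Lemma \ref{commute}(c), all the $\Lambda_j$ become block upper triangular with respect to finitely many projections $p_\alpha$.

Call a block \emph{good} if the compressions of the $\Lambda_j$ to it have the form
\[
\lambda_j^\alpha+N_j^\alpha,\qquad \rad(N_j^\alpha)\le\delta,\qquad \lambda_n^\alpha=1,\quad N_n^\alpha=0 .
\]
The $N_j^\alpha$ commute. By F2), the other blocks have total trace at most $n\delta$. Put $\mu_\delta=\sum_{\rm good}\tau(p_\alpha)\delta_{\lambda^\alpha}$. Again by F2),
\[
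\mu_\delta\{|\lambda_j|>R+1\}\le\mu_{\Lambda_j}\{|z|>R\}.
\]
So the $\mu_\delta$ are tight and $\log\|\lambda\|$ is uniformly integrable. Let $\mu$ be a weak limit along a sequence $\delta\to0$.

We prove ``$\le$'' in \eqref{jointeq}. Let $\zeta_j$ be independent copies of $\zeta$, and put
\[
\varphi^\delta(\lambda)=\E\,\varphi_x(\lambda+\delta(\zeta_1,\dots,\zeta_n)).
\]
By F3), $\varphi^\delta$ is upper semicontinuous, is at most $C+\log(1+\|\lambda\|)$, and decreases to $\varphi_x$ as $\delta\downarrow0$. Let $Z=\sum\Lambda_j\otimes x_j$. Applying Lemma \ref{upper} once for each $j$, we see that a good block of $Z$ has $\log\Delta\le\varphi^\delta(\lambda^\alpha)$. The other blocks account for a part of $\mu_Z$ of mass at most $n\delta$. Since $h(Z)<\infty$, they contribute at most $o(1)$. Thus, for fixed $\delta'$ and $\delta\to0$,
\[
\log\Delta(Z)\le\int\varphi^{\delta'}d\mu_\delta+o(1).
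\]
Let $\delta\to0$ along the sequence, and then let $\delta'\downarrow0$.

For equality, we may assume that $\varphi_x\not\equiv-\infty$. For $G\in M_n(\C)$, let $F(G)$ and $\tilde F(G)$ be the left and right sides of \eqref{jointeq} for the row $xG$. Note that $\varphi_{xG}(\lambda)=\varphi_x(G\lambda)$. Both functions are plurisubharmonic or identically $-\infty$, and $F\le\tilde F$. Now give $G$ independent standard complex Gaussian entries. The number $\kappa=\E\varphi_x(Gv)$ is finite and is the same for all unit vectors $v$. Hence
\[
\E\tilde F(G)=\kappa+\int\log\|\lambda\|\,d\mu .
\]

For a unit vector $v$ and $|t|=1$, the matrix $G(vv^*+t(1-vv^*))$ has the law of $G$. The submean inequality at $t=0$ gives, in each block,
\[
\E\log\Delta\Big(\sum_j\Lambda_j\otimes(xG)_j\Big)\ge\kappa+\log\Delta\Big(\sum_j\bar v_j\Lambda_j\Big).
\]
In a good block, take $v=\lambda^\alpha/\|\lambda^\alpha\|$. By Lemma \ref{commute}(b), the last term is at least $\log(\|\lambda^\alpha\|-n\delta)$. In the other blocks, take $v=e_n$, so that the last term is $0$. Summing and letting $\delta\to0$ gives $\E F(G)\ge\E\tilde F(G)$. Therefore $F=\tilde F$ almost everywhere. Plurisubharmonic functions which agree almost everywhere agree everywhere, and we take $G=1$.
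\end{proof}

We now apply this to a vector in the kernel of $n-1$ rows.

\begin{proposition}\label{replace}
Let $Y$ consist of $n-1$ rows, and suppose that $\ld(Y,b)>-\infty$ for some scalar row $b\in\C^n$. Then there are $c_Y\in\mathbb R$ and a probability measure $\mu_Y$ on $\PP^{n-1}$ such that, for every row $x$,
\[
\ld(Y,x)=c_Y+\int\varphi_x\,d\mu_Y .
\]
\end{proposition}

\begin{proof}
After a unitary change of coordinates in $\C^n$, $b$ is a multiple of $e_n$. Then $Y'=(y_{ij})_{i,j<n}$ is invertible. Let $\Lambda$ be the solution of $Y\Lambda=0$ with $\Lambda_n=1$. A column operation and F2) give
\[
\ld(Y,x)=\ld(Y')+\log\Delta\Big(\sum_j\Lambda_j\otimes x_j\Big).
\]
By Proposition \ref{joint} and homogeneity, it suffices to show that the $\Lambda_j$ commute.

On arrays $C=(C_{jk})_{j,k<n}$ of operators, define $(WC)_{il}=\sum_{j,k}y_{ij}y_{lk}C_{jk}$. This is multiplication by the invertible matrix $(Y'\otimes1)(1\otimes Y')$. Since different rows commute, $W$ preserves symmetric arrays. By F1) and F2), its diagonal block on antisymmetric arrays is invertible. Hence $WC$ can be symmetric only when $C$ is.

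Take $C_{jk}=\Lambda_j\Lambda_k-\Lambda_k\Lambda_j$. This vanishes when $j=n$ or $k=n$, so the sums may be extended up to $n$. For $i\ne l$,
\[
(WC)_{il}=\sum_ky_{lk}(Y\Lambda)_i\Lambda_k-\sum_jy_{ij}(Y\Lambda)_l\Lambda_j=0 .
\]
Thus $WC$ is symmetric. So $C$ is both symmetric and antisymmetric, and $C=0$.
\end{proof}

\begin{theorem}\label{energy}
If $x^1,\dots,x^n$ are regular rows with potentials $\varphi_1,\dots,\varphi_n$, then
\[
\ld(x^1,\dots,x^n)=\En(\varphi_1,\dots,\varphi_n)+\frac n2\sum_{k=2}^n\frac1k .
\]
\end{theorem}

\begin{proof}
If $\ld(Y,g)$ is finite, then Proposition \ref{replace} applies to $Y$, and $\ld(Y,x)$ is finite for every regular $x$. Start from $n$ copies of $g$ and replace one row at a time. It follows that $\ld$ is finite on regular rows, and that $\mu_Y$ exists for $Y=(x^1,\dots,x^{n-1})$. We claim that
\begin{equation}\label{MA}
\mu_Y=dd^c\varphi_1\wedge\dots\wedge dd^c\varphi_{n-1}.
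\end{equation}
It suffices to test this on the functions $u_b=\varphi_b-\varphi_g$, where $b$ is a Gaussian row. Indeed, these include $\frac12\log(1+t\langle K\lambda,\lambda\rangle)$ for Hermitian $K$ and small $t$. Their integrals determine all moments of the matrix $\lambda\lambda^*$.

We use induction on the number of non-Gaussian rows in $Y$. If there are none, then $\mu_Y$ is the law of the random line $\ker Y$, and \eqref{MA} is a case of the Kac--Rice formula; compare \cite{EK}. To see this, put $Q_i(\lambda)=\E|\sum_j\lambda_jx^i_j|^2$, and use unitary coordinates in which a given point is $e_n$. In the chart $\lambda_n=1$, the density of $\ker Y$ at that point is
\[
\prod_{i<n}\frac1{\pi Q_i(e_n)}\ \E\Big[\,|\det(x^i_j)_{i,j<n}|^2\ \Big|\ x^i_n=0\text{ for all }i\Big].
\]
The expectation is the mixed discriminant of the conditional covariances. The $i$-th of these, divided by $Q_i(e_n)$, is the complex Hessian of $\log Q_i$. This gives \eqref{MA}.

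Now suppose that $Y=(x^1,Y')$ and $x^1$ is not Gaussian. Put $T=\bigwedge_{1<i<n}dd^c\varphi_i$ and $u=\varphi_1-\varphi_g$. Consider
\[
\ld(x^1,Y',b)-\ld(x^1,Y',g)-\ld(g,Y',b)+\ld(g,Y',g).
\]
We evaluate this once by varying the last row and once by varying the first. The induction hypothesis for $(g,Y')$ and $(b,Y')$ gives
\[
\int u_b\,d\mu_Y-\int u_b\,\omega\wedge T=\int u\,dd^cu_b\wedge T=\int u_b\,dd^cu\wedge T .
\]
Since $\omega+dd^cu=dd^c\varphi_1$, this proves \eqref{MA}.

By \eqref{diff} and \eqref{MA}, $\ld-\En$ does not change when a row is replaced. It remains to evaluate it on $n$ copies of $g$. Let $\Gamma_k$ be a gamma variable of shape $k$. Then $\ld=\frac12\sum_{k\le n}\E\log\Gamma_k$ and $\En=\frac n2\E\log\Gamma_1$. The stated constant follows from $\E\log\Gamma_{k+1}-\E\log\Gamma_k=1/k$.
\end{proof}

\section{Proof of the main theorem}

If $\varepsilon=0$, the $i$-th row of $(a_{ij})-w$ has the potential
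\[
\psi_i^w(\lambda)=\tfrac12\E\log\max\big(\xi_1\|\lambda\|^2,\ |w\lambda_i|^2\big).
\]
For every $\nu$ in Theorem \ref{main}, this function belongs to $\mathcal P$ and equals $U_\nu(w\lambda_i)$ on the unit sphere. We first compute the energy of these potentials.

\begin{lemma}\label{kostlan}
The quantity
\[
\frac1n\En(\psi_1^w,\dots,\psi_n^w)-\frac12\E\log\max(R_n,|w|^2)
\]
does not depend on $w$.
\end{lemma}

\begin{proof}
If the law of $\xi_1$ is replaced by that of $\xi_1'$, each term changes by at most $n\E|\log\xi_1-\log\xi_1'|$. So we may assume that $\xi_1$ has a smooth density $f$ with compact support in $(0,\infty)$. Then the $\psi_i^w$ are smooth away from $0$. Let $F$ be the distribution function of $\xi_1$, and put $r=|w|^2$ and $s_j=|\lambda_j|^2/\|\lambda\|^2$. Differentiate in $\log r$, using \eqref{diff} and symmetry. We must show that
\begin{equation}\label{goal}
\int F(rs_1)\,d\mu=\Pr(R_n\le r),\qquad \mu=\bigwedge_{i\ge2}dd^c\psi_i^w .
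\end{equation}

Use the chart $\lambda_1=1$ and the coordinates $t_j=\log|\lambda_j|^2$, $j\ge2$. The Hessian of $2\varphi_0$ is the quadratic form $H_0=\sum_{j=1}^nds_j^2/s_j$, and the Hessian of $\log s_i$ is $-H_0$. Since
\[
2\psi_i^w=2\varphi_0+\E\max(\log\xi_1,\ \log r+\log s_i),
\]
the Hessian of $2\psi_i^w$ is
\[
H_i=(1-F(rs_i))H_0+rf(rs_i)\,\frac{ds_i^2}{s_i}.
\]
The density of $\mu$ relative to $\omega^{n-1}$ is $\MD(H_2,\dots,H_n)/((n-1)!\det H_0)$. Under $\omega^{n-1}$, the vector $(s_2,\dots,s_n)$ has constant density $(n-1)!$ on the simplex. In the basis $ds_2,\dots,ds_n$, the principal minor of $H_0$ indexed by $J\subset\{2,\dots,n\}$ is
\[
\frac{\rho_J}{s_1}\prod_{j\in J}\frac1{s_j},\qquad\text{where }\rho_J=s_1+\sum_{j\in J}s_j .
\]
Write $I=\{2,\dots,n\}\setminus J$. Expanding the mixed discriminant, we find that the density of $(s_2,\dots,s_n)$ under $\mu$ is
\begin{equation}\label{density}
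\sum_J|J|!\,\rho_J\prod_{j\in J}(1-F(rs_j))\prod_{i\in I}rf(rs_i).
\end{equation}

We realize this density probabilistically. Let $\theta>0$ be the unique solution of
\begin{equation}\label{water}
\theta\eta_1+\sum_{i\ge2}\min(\xi_i,\theta\eta_i)=r,
\end{equation}
and let $rs_1,\dots,rs_n$ be the $n$ summands. Consider the event that $\theta\eta_j<\xi_j$ exactly for $j\in J$, among $j\ge2$. On it,
\[
s_i=\xi_i/r\quad(i\in I),\qquad s_j=\rho_J\eta_j/\Gamma\quad(j\in J),\qquad \Gamma=\eta_1+\sum_{j\in J}\eta_j,
\]
where $\rho_J=1-\sum_{i\in I}s_i>0$. The variables defined by these formulas have joint density $|J|!\,\rho_J^{-|J|}\prod_{i\in I}rf(rs_i)$, and they are independent of $\Gamma$. Given their values, the event occurs precisely when $\xi_j>rs_j$ for $j\in J$ and $\eta_i\ge\Gamma s_i/\rho_J$ for $i\in I$. This has probability
\[
\prod_{j\in J}(1-F(rs_j))\ \E e^{-\Gamma(1-\rho_J)/\rho_J}=\rho_J^{|J|+1}\prod_{j\in J}(1-F(rs_j)).
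\]
Multiplying and summing over $J$ gives \eqref{density}.

Thus the left side of \eqref{goal} is $\Pr(\xi_1\le\theta\eta_1)$. The left side of \eqref{water} is increasing in $\theta$, and its value at $\xi_1/\eta_1$ is $R_n$. This proves \eqref{goal}.
\end{proof}

The next lemma allows us to use R2) when $\varepsilon\ne0$.

\begin{lemma}\label{deloc}
Let $1\le m\le n-1$, and let $T$ be a product of $n-1-m$ currents $dd^c\varphi$ with $\varphi\in\mathcal P$. Then $\int\chi\,\omega^m\wedge T\le4/m$.
\end{lemma}

\begin{proof}
Write $\chi=\|Q(\lambda)\|^2/\|\lambda\|^4$ with $Q(\lambda)=(\lambda_1^2,\dots,\lambda_n^2,\sum_j\lambda_j^2)$. At a unit vector $\lambda$, use the chart $\lambda+v$, $v\perp\lambda$. The complex Hessian of $\varphi_0$ is $\frac12\|v\|^2$, and that of $\chi$ is $\|Q'(\lambda)v\|^2-2\chi\|v\|^2$. The squared Hilbert--Schmidt norm of $Q'(\lambda)$ is $8$. Therefore $dd^c\chi=\beta-4\chi\omega$, where $\beta\ge0$ has trace at most $16$ relative to $\omega$. Diagonalizing $\beta$ shows that $m\,\beta\wedge\omega^{m-1}\le16\,\omega^m$. Since $T$ is closed,
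\[
4\int\chi\,\omega^m\wedge T=\int\beta\wedge\omega^{m-1}\wedge T\le\frac{16}m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $w=\sqrt n\,z$, and let $\varphi_i$ be the potential of the $i$-th row of $(a_{ij})-w$. By R2), on the unit sphere,
\[
|\varphi_i-\psi_i^w|\le\varepsilon(\chi),\qquad |\varphi_i|,\ |\psi_i^w|\le C+\log(1+|w|).
\]
In particular, the rows are regular.

Let $m=\lfloor\sqrt n\rfloor$. In both $\En(\varphi_1,\dots,\varphi_n)$ and $\En(\psi_1^w,\dots,\psi_n^w)$, replace the first $m$ arguments by $\varphi_0$. Then exchange $\varphi_i$ for $\psi_i^w$, one at a time, for $i>m$. In these exchanges the measure in \eqref{diff} has a factor $\omega^m$. By Lemma \ref{deloc} and Markov's inequality, for every $\delta\in(0,1)$,
\begin{multline*}
\frac1n\big|\En(\varphi_1,\dots,\varphi_n)-\En(\psi_1^w,\dots,\psi_n^w)\big|\\
\le\frac{2m}n\big(C+\log(1+|w|)\big)+\varepsilon(\delta)+\frac{4\varepsilon(2)}{m\delta}.
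\end{multline*}
Let $\nu_n$ be the rotation invariant law under which $n|z|^2$ is distributed as $R_n$. By Theorem \ref{energy} and Lemma \ref{kostlan}, there are constants $C_n$ such that
\[
\log\Delta(X_n-z)=U_{\nu_n}(z)+C_n+o(1),
\]
locally uniformly in $z$. Taking Laplacians, we see that $\mu_{X_n}-\nu_n\to0$ as distributions. If $\varepsilon=0$, then $\varphi_i=\psi_i^w$, there is no error term, and $\mu_{X_n}=\nu_n$.

Condition on $\xi_1$ and $\eta_1$, and put $t=\eta_1/\xi_1$. By the law of large numbers,
\[
\frac{R_n}n\longrightarrow\int_0^\infty\Pr(\xi_2>x)\,e^{-tx}dx=\frac{1-L(t)}t .
\]
This function of $t$ is continuous and decreases strictly from $\sigma^2$ to $0$. Also, $\Pr(\eta_1/\xi_1\ge t)=L(t)$ decreases strictly from $1$ to $0$. Hence $\nu_n$, and therefore $\mu_{X_n}$, converges weakly to the law \eqref{law}, whose support is $\{|z|\le\sigma\}$.

Finally, $\nu^\circ$ is uniform on a disc exactly when $\sigma<\infty$ and $\sigma^2tL(t)=1-L(t)$. This means that $L(t)=(1+\sigma^2t)^{-1}$, that is, $\nu$ is Gaussian.
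\end{proof}

\section{Eigenvalues in a block matrix model}

We begin with a criterion for R2). Fix $d\ge1$. For $B\in M_d(\C)$, put
\[
\phi(B,w)=\frac1d\log|\det(B-w)|-\log(1+|w|).
\]

\begin{lemma}\label{criterion}
Suppose that, for each unit vector $\lambda$, the Brown measure of $\sum_j\lambda_ja_{ij}$ is the mean eigenvalue distribution of a random $d\times d$ matrix $B_\lambda$. Suppose that, for constants $C,c>0$ and all $n,\lambda,w$ and $t>0$,
\[
\E\|B_\lambda\|^2\le C,\qquad \Pr(|\det(B_\lambda-w)|\le t)\le Ct^c .
\]
Suppose also that $B_\lambda\to B$ in law whenever $\chi(\lambda)\to0$. Then $\E|\phi(B_\lambda,w)|^4$ is uniformly bounded, and R2) holds with $\nu$ the mean eigenvalue distribution of $B$.
\end{lemma}

\begin{proof}
By considering separately the case $|w|\ge\max(1,2\|B_\lambda\|)$, we obtain
\[
|\phi(B_\lambda,w)|\le\log(4+4\|B_\lambda\|)+\log_+\frac1{|\det(B_\lambda-w)|}.
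\]
This gives the moment bound. The limit $B$ satisfies the same two hypotheses, so the left side of R2) is bounded. Now let $\chi(\lambda)\to0$, and let $w\to w_0\in\C\cup\{\infty\}$. Then $\phi(B_\lambda,w)$ and $\phi(B,w)$ both converge in law to $\phi(B,w_0)$, where $\phi(B,\infty)=0$. By uniform integrability, the difference of their expectations tends to $0$. Compactness of $\C\cup\{\infty\}$ gives R2).
\end{proof}

\begin{example}\label{free}
Let $\nu$ be uniform on the unit disc, so that $L(t)=(1-e^{-t})/t$ and $\sigma^2=1/2$. If each row is a free standard circular family, then R2) holds with $\varepsilon=0$.

If each row is a free standard semicircular family, then $\sum_j\lambda_ja_{ij}$ is an elliptic element. By \cite{BL}, its Brown measure is the law of $B_\lambda=B+(\sum_j\lambda_j^2)\bar B$, where the scalar $B$ has law $\nu$. The projection of $B_\lambda$ onto the major axis of the ellipse has density at most $2/\pi$. So Lemma \ref{criterion} applies with $d=1$. In both cases $\mu_{X_n}\to\nu^\circ$.
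\end{example}

\begin{theorem}\label{blocks}
Fix $d\ge1$. Let $b$ be a centered random variable with $\E|b|^2=1$. Assume that $b$ is real with a bounded density, or that its real and imaginary parts are i.i.d.\ with a bounded density. Let $B_{ij}$ be independent $d\times d$ matrices whose entries are independent copies of $b/\sqrt d$, and put
\[
a_{ij}=1^{\otimes(i-1)}\otimes B_{ij}\otimes1^{\otimes(n-i)} .
\]
Then the empirical eigenvalue distribution of the $nd^n\times nd^n$ matrix $X_n=n^{-1/2}(a_{ij})$ converges weakly, almost surely, to the law \eqref{law} with
\[
L(t)=\frac1d\sum_{k=1}^d\Big(1+\frac td\Big)^{-k}.
\]
Its support has radius $\sqrt{(d+1)/(2d)}$. For $d=2$ its density is \eqref{qubit}.
\end{theorem}

\begin{proof}
Let $\A_i$ be the algebra of bounded $M_d$-valued functions of the $i$-th row. Brown measures are then mean eigenvalue distributions.

The matrix $B_\lambda=\sum_j\lambda_jB_{ij}$ has independent entries. A real linear combination, with unit coefficient vector, of independent real variables with densities at most $K$ has density at most $\sqrt2K$; see \cite{RV}. Hence either the real or the imaginary part of each entry has a uniformly bounded density. In Gaussian elimination, the $k$-th pivot of $B_\lambda-w$ is $(B_\lambda)_{kk}$ minus a function of the other entries. It follows that $\Pr(|\det(B_\lambda-w)|\le t)\le Ct^{1/d}$.

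As $\chi(\lambda)\to0$, Lindeberg's theorem shows that $B_\lambda$ tends in law to a complex Ginibre matrix. By \cite{Ko}, its squared eigenvalue moduli are distributed as $\Gamma_k/d$, $1\le k\le d$. This gives the stated $L$ and $\sigma$. By Lemma \ref{criterion} and Theorem \ref{main}, the mean eigenvalue distribution of $X_n$ converges.

For almost sure convergence, put $F_w=d^{-n}\log|\det((a_{ij})-w)|$, and condition on all rows except the $k$-th. By Theorem \ref{energy}, the expected log determinant is finite when the $k$-th row is replaced by $g$. So Proposition \ref{replace}, now over the algebras $M_d$, applies almost surely. It gives
\[
F_w=c+\int\phi\Big(\sum_j\lambda_jB_{kj},\,w\lambda_k\Big)d\mu(\lambda),
\]
where $c$ and $\mu$ do not depend on the $k$-th row. By Jensen's inequality and Lemma \ref{criterion}, the martingale differences of $F_w$, obtained by revealing the rows in turn, have uniformly bounded fourth moments. Burkholder's inequality gives $\E|F_w-\E F_w|^4\le Cn^2$.

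The integral of $f\in C_c^\infty(\C)$ against the empirical distribution is
\[
\frac1{2\pi n}\int\nabla^2f(z)\,F_{\sqrt nz}\,d^2z .
\]
Its centered fourth moment is therefore $O(n^{-2})$, and the Borel--Cantelli lemma applies.

For $d=2$, put $y=(1+t/2)^{-1}$. Then $L=y(1+y)/2$ and $(1-L)/t=y(2+y)/4$. Eliminating $y$ gives
\[
\nu^\circ\{|z|^2\le r\}=\tfrac12\big(1+4r-\sqrt{1+4r}\big),\qquad 0\le r\le\tfrac34,
\]
which is \eqref{qubit}.
\end{proof}

\begin{remark}
In Example \ref{free}, and in Theorem \ref{blocks} with complex Gaussian $b$, the entries are conditionally independent over $\C$. For the blocks, this holds because the expectation of a $*$-polynomial in Ginibre matrices is scalar. The counting argument of \cite{Liu} then shows that $X_n$ converges in $*$-moments to a standard circular element. Indeed, a term of a moment vanishes if some entry occurs in it only once. The terms of leading order are walks on trees which use each edge once in $X_n$ and once in $X_n^*$. Removing leaves shows that each such product of entries has trace $1$. So the limiting $*$-moments do not distinguish these models from one another.
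\end{remark}

\section{Mixed $q$-Gaussian random matrices}

Fix $0<q<1$. Let $q_{\alpha\beta}=q_{\beta\alpha}\in[-q,q]$, where the letters $\alpha,\beta$ run over $\{1,\dots,n\}^2$. Constants in this section depend only on $q$.

The Fock space is spanned by the words in these letters, and $\Omega$ is the empty word. For a word $w$, let $w^{(p)}$ be $w$ with its $p$-th letter removed. Put
\[
l_\alpha w=\alpha w,\quad
l_\alpha^*w=\sum_{p:\,w_p=\alpha}\Big(\prod_{a<p}q_{\alpha w_a}\Big)w^{(p)},\quad
r_\alpha w=\sum_{p:\,w_p=\alpha}\Big(\prod_{a>p}q_{\alpha w_a}\Big)w^{(p)} .
\]
By \cite{BS}, there is an inner product for which $l_\alpha^*$ is the adjoint of $l_\alpha$, words of different lengths are orthogonal, and $\|l_\alpha\|,\|r_\alpha\|\le(1-q)^{-1/2}$. The operators $s_\alpha=l_\alpha+l_\alpha^*$ are the mixed $q$-Gaussian variables. The vacuum state is a faithful trace on the von Neumann algebra they generate.

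For a word $u$, let $\rho_u$ delete a final segment equal to $u$, and annihilate the words which do not end in $u$. Bo\.zejko's inequality \cite{Bo} states that $\|\sum_\alpha v_\alpha\alpha\|^2\ge c\sum_\alpha\|v_\alpha\|^2$, with $c>0$ depending only on $q$. Hence $\|\rho_u\|\le C^{|u|}$.

Operators as in the next lemma were found by Miyagawa and Speicher \cite{MS} for a single parameter $q$, and Yang \cite{Ya} treated more general deformations. We need to know how their norms depend on $n$. Let $P_\Omega$ be the projection onto $\C\Omega$.

\begin{lemma}\label{dual}
For $n\ge2$ and each letter $\alpha$, there is an operator $D_\alpha$ with $\|D_\alpha\|\le e^{C\log^2n}$ and $[D_\alpha,s_\beta]=\delta_{\alpha\beta}P_\Omega$ for all $\beta$.
\end{lemma}

\begin{proof}
Put $\Xi_\beta w=(\prod_aq_{\beta w_a})w$. Evaluation on words gives
\begin{gather*}
[r_\gamma,l_\beta]=\delta_{\beta\gamma}\Xi_\beta,\qquad[r_\gamma,l_\beta^*]=0,\qquad r_\gamma\Xi_\beta=q_{\beta\gamma}\Xi_\beta r_\gamma,\\
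[\rho_u,l_\beta^*]=\Xi_\beta\sum_{a=1}^{|u|}q_{\beta u_1}\cdots q_{\beta u_a}\,\rho_{u_1\cdots u_a\beta u_{a+1}\cdots u_{|u|}} .
\end{gather*}
Moreover, $[\rho_u,l_\beta]$ has range in $\C\Omega$, and $[\rho_\alpha,l_\beta]=\delta_{\alpha\beta}P_\Omega$. Put $c(u)=\prod_{a<b}q_{u_au_b}$, $r_w=r_{w_1}\cdots r_{w_k}$, and
\[
D^{(k)}=\sum_{|w|=k}c(\alpha w)\,r_w\rho_{\alpha w}.
\]
If $w_p=\beta$, then $c(\alpha w)=c(\alpha w^{(p)})\,q_{\beta\alpha}\prod_{a\ne p}q_{\beta w_a}$. So for $k\ge1$, both $[D^{(k)},l_\beta]$ and $[D^{(k-1)},l_\beta^*]$ are equal to
\[
\Xi_\beta\sum_{|w|=k}\ \sum_{p:\,w_p=\beta}c(\alpha w)\Big(\prod_{a<p}q_{\beta w_a}\Big)r_{w^{(p)}}\rho_{\alpha w}.
\]
Hence the commutator of $D_\alpha=\sum_{k\ge0}(-1)^kD^{(k)}$ with $s_\beta$ telescopes to $\delta_{\alpha\beta}P_\Omega$. The norm bound follows from $\|D^{(k)}\|\le C^{k+1}n^{2k}q^{k(k+1)/2}$.
\end{proof}

Let $X_n=n^{-1/2}(s_{ij})$, acting on the tensor product of $\C^n$ with the Fock space. Let $E_{ij}$ be the matrix units.

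\begin{lemma}\label{cuntz}
For large $n$ there is an operator $Z$ with $\|X_n-Z\|\le C/n$ which is a standard circular element in each of the vector states $e_i\otimes\Omega$.
\end{lemma}

\begin{proof}
Put $l^1_{ij}=l_{ij}$, $l^2_{ij}=l_{ji}$ and $A_a=n^{-1/2}\sum_{i,j}E_{ij}\otimes l^a_{ij}$. Then $X_n=A_1+A_2^*$. The relations $l_\alpha^*l_\beta=\delta_{\alpha\beta}+q_{\alpha\beta}l_\beta l_\alpha^*$ give
\[
A_a^*A_b-\delta_{ab}=\frac{1-\delta_{ab}}n+\frac1n\sum_{i,j,k}\theta_{ijk}\,E_{jk}\otimes l^b_{ik}(l^a_{ij})^*,\qquad|\theta_{ijk}|\le q .
\]
Consider the part of the last sum which annihilates the $p$-th letter. It sends distinct vectors $e_k\otimes w$, $|w|\ge p$, to multiples of distinct vectors of the same form, with coefficients at most $q^p$ in modulus. Therefore the block matrix $(A_a^*A_b-\delta_{ab})_{a,b}$ has norm at most $C/n$ for the inner product which makes the words orthonormal.

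This block matrix preserves word length, and it is selfadjoint for the deformed inner product. Its deformed norm on words of a given length is thus its spectral radius, which is again at most $C/n$.

Put $A=(A_1\ A_2)$ and $(V_1\ V_2)=A(A^*A)^{-1/2}$. Then $\|A_a-V_a\|\le C/n$, $V_a^*V_b=\delta_{ab}$ and $V_a^*(e_i\otimes\Omega)=0$. So $V_1,V_2$ have the $*$-distribution of two free creation operators, and we take $Z=V_1+V_2^*$.
\end{proof}

\begin{theorem}\label{qcirc}
Fix $0<q<1$. For each $n$, let $(s_{ij})_{i,j\le n}$ be mixed $q$-Gaussian variables with symmetric parameters in $[-q,q]$. Then the Brown measure of $X_n=n^{-1/2}(s_{ij})$ converges weakly to the uniform law on the unit disc.
\end{theorem}

\begin{proof}
Fix $z$. Let $\pi_n$ be the distribution of $|X_n-z|$, and let $\pi$ be that of $|c-z|$ for a standard circular element $c$. By Lemma \ref{cuntz}, $\pi_n\to\pi$ weakly, and the supports are uniformly bounded.

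The symmetrization of $\pi$ is the free convolution of the standard semicircular law with $\frac12(\delta_{|z|}+\delta_{-|z|})$; see \cite{HL}. So $v=\int y(t^2+y^2)^{-1}d\pi(t)$ satisfies $v=(y+v)/((y+v)^2+|z|^2)$, which gives $v\le1$. Apply the resolvent identity at $iy$ to the selfadjoint matrices $\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$, with $T=X_n-z$ and $T=Z-z$. We get
\[
\int\frac y{t^2+y^2}\,d\pi_n(t)\le1+\frac C{ny^2}.
\]
Hence $\pi_n[0,y]\le Cy$ for $y\ge n^{-1/2}$.

For smaller $y$ we use Lemma \ref{dual}, in the spirit of \cite{MSY}. Let $p$ and $p'$ be the spectral projections of $|X_n-z|$ and $|(X_n-z)^*|$ for $[0,y]$. Both have trace $\pi_n[0,y]$. So we can choose $i,j$ such that $\|p'(e_i\otimes\Omega)\|^2$ and $\|p(e_j\otimes\Omega)\|^2$ are at least $\pi_n[0,y]$. Since
\[
p'\,[1\otimes D_{ij},X_n-z]\,p=n^{-1/2}\,p'(E_{ij}\otimes P_\Omega)\,p,
\]
taking norms gives $\pi_n[0,y]\le2\sqrt n\,\|D_{ij}\|\,y$. Thus
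\[
\pi_n[0,y]\le\min\big(Cn^{-1/2},\ e^{C\log^2n}y\big),\qquad y\le n^{-1/2}.
\]
Combining the two bounds, we obtain, uniformly in $z$,
\[
\int\log_+\frac\delta t\,d\pi_n(t)=\int_0^\delta\pi_n[0,y]\,\frac{dy}y\le C\delta+C\frac{\log^2n}{\sqrt n}.
\]
Therefore $\log\Delta(X_n-z)\to\log\Delta(c-z)$ for every $z$, boundedly on compact sets. Taking Laplacians gives $\mu_{X_n}\to\mu_c$, which is the uniform law on the unit disc \cite{HL}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{At} F. V. Atkinson, \emph{Multiparameter Eigenvalue Problems}, Vol.~I, Academic Press, 1972.
\bibitem{BC} M. Banna and G. C\'ebron, Operator-valued matrices with free or exchangeable entries, arXiv:1811.05373.
\bibitem{BT} E. Bedford and B. A. Taylor, A new capacity for plurisubharmonic functions, \emph{Acta Math.} 149 (1982).
\bibitem{BL} P. Biane and F. Lehner, Computation of some examples of Brown's spectral measure in free probability, \emph{Colloq. Math.} 90 (2001).
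\bibitem{BGS} J.-B. Bost, H. Gillet and C. Soul\'e, Heights of projective varieties and positive Green forms, \emph{J. Amer. Math. Soc.} 7 (1994).
\bibitem{Bo} M. Bo\.zejko, Completely positive maps on Coxeter groups and the ultracontractivity of the $q$-Ornstein--Uhlenbeck semigroup, \emph{Banach Center Publ.} 43 (1998).
\bibitem{BS} M. Bo\.zejko and R. Speicher, Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces, \emph{Math. Ann.} 300 (1994).
\bibitem{Br} L. G. Brown, Lidskii's theorem in the type II case, in \emph{Geometric Methods in Operator Algebras}, Longman, 1986.
\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, Brown measures and spectral convergence for arbitrary GUE polynomials, arXiv:2611.12785.
\bibitem{DSZ} K. Dykema, F. Sukochev and D. Zanin, An upper triangular decomposition theorem for some unbounded operators affiliated to II$_1$-factors, \emph{Israel J. Math.} 222 (2017).
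\bibitem{EK} A. Edelman and E. Kostlan, How many zeros of a random polynomial are real?, \emph{Bull. Amer. Math. Soc.} 32 (1995).
\bibitem{FK} T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, \emph{Pacific J. Math.} 123 (1986).
\bibitem{GZ} V. Guedj and A. Zeriahi, \emph{Degenerate Complex Monge--Amp\`ere Equations}, European Mathematical Society, 2017.
\bibitem{HL} U. Haagerup and F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, \emph{J. Funct. Anal.} 176 (2000).
\bibitem{HS1} U. Haagerup and H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, \emph{Math. Scand.} 100 (2007).
\bibitem{HS2} U. Haagerup and H. Schultz, Invariant subspaces for operators in a general II$_1$-factor, \emph{Publ. Math. IH\'ES} 109 (2009).
\bibitem{Han} Y. Han, Brown measure convergence for the spectrum of polynomials in Ginibre matrices, arXiv:2606.01664.
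\bibitem{HaS} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547.
\bibitem{Ko} E. Kostlan, On the spectra of Gaussian matrices, \emph{Linear Algebra Appl.} 162--164 (1992).
\bibitem{Liu} W. Liu, Operator valued random matrices and asymptotic freeness, arXiv preprint, 2018.
\bibitem{MSY} T. Mai, R. Speicher and S. Yin, The free field: realization via unbounded operators and Atiyah property, \emph{J. Funct. Anal.} 285 (2023).
\bibitem{MS} A. Miyagawa and R. Speicher, A dual and conjugate system for $q$-Gaussians for all $q$, \emph{Adv. Math.} 413 (2023).
\bibitem{NO} H. Nguyen and S. O'Rourke, On the concentration of random multilinear forms and the universality of random block matrices, arXiv:1309.4815.
\bibitem{NV} H. Nguyen and V. Vu, Random matrices: law of the determinant, \emph{Ann. Probab.} 42 (2014).
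\bibitem{RV} M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, \emph{Int. Math. Res. Not.} (2015).
\bibitem{Ry} \O. Ryan, On the limit distributions of random matrices with independent or free entries, \emph{Comm. Math. Phys.} 193 (1998).
\bibitem{Sc} H. Schultz, Brown measures of sets of commuting operators in a type II$_1$ factor, \emph{J. Funct. Anal.} 236 (2006).
\bibitem{Sh1} D. Shlyakhtenko, Limit distributions of matrices with bosonic and fermionic entries, \emph{Fields Inst. Commun.} 12 (1997).
\bibitem{Sh2} D. Shlyakhtenko, Failure of strong convergence of matrices with fermionic entries, arXiv:2606.28648.
\bibitem{Sn} P. \'Sniady, Random regularization of Brown spectral measure, \emph{J. Funct. Anal.} 193 (2002).
\bibitem{TV} T. Tao and V. Vu, Random matrices: universality of ESDs and the circular law, with an appendix by M. Krishnapur, \emph{Ann. Probab.} 38 (2010).
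\bibitem{Vo} D. Voiculescu, Limit laws for random matrices and free products, \emph{Invent. Math.} 104 (1991).
\bibitem{Ya} Z. Yang, A conjugate system for twisted Araki--Woods von Neumann algebras of finite dimensional spaces, \emph{Int. Math. Res. Not.} (2024).
\end{thebibliography}

\end{document}
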